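\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{algorithm, algpseudocode}
\usepackage{amsmath, amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]

\title{\LARGE \bf When Context Estimation with Data Deletion Solves Adaptive RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

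\begin{document}
\maketitle

\begin{abstract}
A common recipe for adaptive reinforcement learning pairs a universal policy, which is told the context of its environment, with an estimator that is regressed on the true context over several rounds of its own data. Budhraja et al.\ recently added random deletion of the buffer to this loop. The regression never sees a reward, and its error cannot vanish when the context is not identifiable, so it is unclear what the loop guarantees about the return. We answer this question for kernel ridge estimators that also read their previous output. Call a distribution over contexts a \emph{trap} if its contexts all share a steady state under the policy designed for their mean. We prove that the worst-case long-run performance gap of the trained policy is exactly the largest gap $\Gamma$ of a trap. The result holds for all continuous dynamics and universal policies on compact spaces, and contexts may drift or switch. It assumes no identifiability, realizability, excitation or mixing. The guarantee applies to every sufficiently long block of training rounds, and in this form it is false without deletion. The same constant governs estimators of other architectures that are nearly optimal on their own data. Finally, for uniformly ergodic systems, relabeling the contexts and sampling from the estimate makes $\Gamma$ arbitrarily small. Regression then suffices to match, in every context, the policy that knows the context.
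\end{abstract}

\section{INTRODUCTION}

A reinforcement learning (RL) policy trained in simulation has to cope with masses, frictions and loads that are unknown at deployment and may change over time. Contextual Markov decision processes (cMDPs) \cite{hallak} collect these quantities in a context $c$. A widely used method \cite{yu,rma} first learns a universal policy $K$ that receives $c$ as an input. It then learns an estimator of $c$ from recent states and actions, and runs $K$ on the estimate. Because the estimator influences the data it will see, training alternates between collecting trajectories and refitting.

Budhraja, Gangrade, Olshevsky and Saligrama \cite{source} found that deleting a random part of the buffer in each round reduces the robustness gap, which is the worst-case loss of reward relative to a policy that knows $c$. Their theory concerns the removal of one sample from a regression with fixed training and test distributions. They point out that it leaves out both the feedback between estimator and data and the deletion of a whole fraction of the buffer. It also does not connect the regression loss to the robustness gap.

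The last omission is the most serious. The usual way to make the connection is to show that the estimation error is small and that the policy is insensitive to small errors. But a good controller often stops exciting the system, and then the context cannot be identified. The regression error stays of constant order even when the control is perfect.

We take a different route. If the estimator reads its previous output, then its improvement over that output telescopes along any trajectory that it generated. Random deletion carries this bound from single trajectories to the whole buffer. It follows that the estimate moves slowly and that its error, however large, is nearly uncorrelated with everything the estimator observes. These two facts determine the possible returns. Our contributions are the following.
\begin{enumerate}
\item We find the exact worst-case asymptotic gap $\Gamma$ of the multi-round training loop with random deletion (Theorem~\ref{thm:main}). It is given by a steady-state formula that does not mention learning. Training on the hardest contexts turns it into a bound on the robustness gap.
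\item We give an explicit rate, without persistent excitation, for dynamics that are affine in the context (Corollary~\ref{cor:affine}). We also show that the guarantee fails when no data is deleted (Proposition~\ref{prop:keep}).
\item We show that $\Gamma$ also bounds the gap of recurrent and window-based estimators that are nearly optimal on their own data (Theorem~\ref{thm:any}).
\item We show how to make $\Gamma$ arbitrarily small in every uniformly ergodic cMDP, without retraining the universal policy (Theorem~\ref{thm:repair}).
\end{enumerate}

\section{RELATED WORKS}

The pairing of a universal policy with online system identification is due to \cite{yu}. Rapid motor adaptation \cite{rma} regresses on a learned encoding of the context, and \cite{source,recency} study how the buffer should be managed. We know of no earlier guarantee on the return of this training loop that avoids identifiability. The sim-to-real bounds of \cite{chen} assume an oracle that returns the optimal history-dependent policy for the randomized simulator. Our learner only solves ridge regressions.

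The loop is a form of DAgger \cite{dagger}, whose analysis bounds the loss of return by the supervised loss. That bound is uninformative here, since the supervised loss need not be small. The works \cite{swamy,poddar} analyze on-policy imitation of the \emph{actions} of a privileged expert. Filters that read their own output were trained by data aggregation in \cite{psim}, with guarantees on the filtering error. No-regret learning yields performatively stable mixtures \cite{farina}, which is a statement about the training loss. We ask what stability implies for a reward that training never uses.

Certainty-equivalent controllers can settle on a wrong model that their own data do not refute \cite{borkar}. Bayesian controllers have similar limit beliefs \cite{easley}, and our traps are a version of self-confirming equilibrium \cite{sce}. The squared parameter error is also the classical Lyapunov function of adaptive control \cite{goodwin}. In those works the update rule is derived from a known model. Here it is learned from trajectories, and the condition $\Gamma=0$ can hold even when a wrong model is self-confirming.

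The proofs borrow several ideas. That near-optimal squared loss forces errors to be uncorrelated with test functions is central to multicalibration \cite{hkrr,blasiok}. Squared errors are telescoped along a chain of different learners in \cite{kearns}. Exponential recency weights are known to be compatible with low regret \cite{recencyfl}, while sliding windows are not compatible with it for learners that ignore order \cite{recall}. Our use of a partition of unity follows \cite{artstein}. Theorem~\ref{thm:repair} uses Thompson sampling with geometric resampling times, as in \cite{xu}.

\section{PROBLEM STATEMENT}

Let $\calS$, $\A$ and $\C$ be the state, action and context spaces. The transition law is $p(\cdot|s,a,c)$ and the reward is $r(s,a)$. Each context has a \emph{label} $e(c)$ in a compact convex set $X\subset\R^d$ of diameter $D>0$. In \cite{yu,source} the label is $c$ itself, and in \cite{rma} it is an encoding of $c$. The universal policy $K(x)$, for $x\in X$, draws its action from $K(\cdot|s,x)$.

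\begin{assumption}\label{as:cont}
\textbf{(Continuity)} $\calS$ and $\A$ are compact metric spaces, and $\C$ is a compact subset of a Euclidean space. The maps $r$ and $e$ are continuous. The kernels $p$ and $K$ are jointly continuous in their arguments, in the weak topology.
\end{assumption}

Deterministic systems and policies are allowed, and $K$ need not be optimal.

An episode has $H$ steps. It is specified by a \emph{scenario} $\omega=(c_1,\dots,c_H,s_1,x_1)$, consisting of a path of contexts, an initial state and an initial estimate. The scenario is \emph{$V$-slow} if
\[
\frac1H\sum_{t<H}\big(\norm{c_{t+1}-c_t}+\norm{e(c_{t+1})-e(c_t)}\big)\le V .
\]
Thus $V$ is small for gradual drift and for rare abrupt changes, and a fixed context has $V=0$. At step $t$ the agent holds an estimate $x_t\in X$ and draws $a_t\sim K(\cdot|s_t,x_t)$. The system then moves to $s_{t+1}\sim p(\cdot|s_t,a_t,c_t)$. We write $w_t=(s_t,a_t,s_{t+1})\in\W:=\calS\times\A\times\calS$.

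Performance is compared with a continuous benchmark $J:\C\to\R$. The intended choice is the long-run average reward of the informed policy $K(e(c))$ in context $c$. The gap of an estimator $f$ in scenario $\omega$ is
\[
\gap(f,\omega)=\E\Big[\frac1H\sum_{t=1}^H\big(J(c_t)-r(s_t,a_t)\big)\Big].
\]
Its \emph{robustness gap} over a set $\Omega$ of scenarios is $\sup_{\omega\in\Omega}\gap(f,\omega)$. This is the per-step, unnormalized analogue of the metric in \cite{source}.

\section{MAIN METHOD}

The estimator reads its current output and the last $k$ transitions,
\[
z_t=(x_t,w_{t-k+1},\dots,w_t)\in X\times\W^k,
\]
where $w_t$ is a fixed dummy transition for $t\le0$. Its next output is
\[
x_{t+1}=\Pi_X\big(x_t+f(z_t)\big),
\]
where $\Pi_X$ is the Euclidean projection onto $X$. A stored trajectory $\tau$ records the pairs $(z_t,e(c_t))$, and the loss of $f$ on it is
\[
\ell(f;\tau)=\frac1H\sum_{t=1}^H\norm{x_t+f(z_t)-e(c_t)}^2 .
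\]
The recorded estimates $x_t$ are treated as data, so there is no backpropagation through time.

\begin{assumption}\label{as:kernel}
\textbf{(Estimator class)} $f$ ranges over $\F$, the $d$-fold product of the reproducing kernel Hilbert space of a continuous kernel $\kappa$ on $X\times\W^k$ with $\kappa(z,z)\le1$. The kernel is universal: $\F$ is uniformly dense in the continuous $\R^d$-valued functions.
\end{assumption}

The Gaussian kernel on a compact Euclidean domain is an example \cite{svm}. Note that $\norm{f(z)}\le\norm f$ for all $z$, where $\norm f$ is the norm of $\F$.

\begin{algorithm}
\caption{Context estimation with random deletion}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $K$, buffer size $M$, batch size $n\le M$, $\lambda\in(0,1]$.
\State Fill $B_0$ with $M$ privileged episodes, in which $x_t=e(c_t)$.
\State Fit $f_0$ to $B_0$ by \eqref{eq:fit}.
\For{$j=1,2,\dots$}
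\State Delete $n$ uniformly chosen trajectories from $B_{j-1}$.
\State Choose $n$ scenarios and run each with $K$ and $f_{j-1}$.
\State Add the new trajectories to obtain $B_j$.
\State Fit $f_j$ to $B_j$ by \eqref{eq:fit}.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is the loop of \cite{source} at a constant buffer size. Its retention fraction is $\alpha=1-n/M$, and its training step is
\begin{equation}\label{eq:fit}
f_j=\arg\min_{f\in\F}\ \sum_{\tau\in B_j}\ell(f;\tau)+\lambda M\norm f^2 .
\end{equation}
The scenarios may be chosen by any randomized rule that depends on the past, including the current estimator. This covers independent sampling, curricula and adversarial selection. We write $G_j$ for the expected gap in round $j$, averaged over its $n$ episodes.

On privileged episodes the previous estimate is already correct, so $f_0=0$. All ability to adapt is therefore learned in the later rounds.

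\section{The Gap of the Trained Policy}

\begin{remark}[Relation to the implementation in \cite{source}]
We keep the feedback loop, the squared loss, the privileged start and the deletion of a fraction of the buffer in every round. We replace gradient training of a network by exact kernel ridge regression, and we give the estimator its previous output. When $K$ is deterministic and its action is injective in $x$, that output is already a function of the last state and action. Section~\ref{sec:any} treats general architectures, including those without this input.
\end{remark}

\emph{Setup.} Let $\Prob(\W)$ be the set of probability measures on $\W$, with the weak topology. We write $\theta(F)$ for $\int F\,d\theta$. A measure $\theta\in\Prob(\W)$ is a \emph{steady state} of $(c,x)$ if it is an invariant law of the chain $(w_t)$ obtained by running $K(x)$ in context $c$. By compactness and continuity, every pair has at least one steady state.

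\begin{definition}[Trap]
A trap is a triple $(x,\theta,\nu)$, where $\nu$ is a probability measure on $\C$, such that
\begin{enumerate}
\item $\theta$ is a steady state of $(c,x)$ for $\nu$-almost every $c$, and
\item $x=\int e(c)\,\nu(dc)$.
\end{enumerate}
Its value is $\nu(J)-\theta(r)$. The \emph{trap value} of the problem is
\[
\Gamma=\sup\{\nu(J)-\theta(r):(x,\theta,\nu)\text{ is a trap}\}.
\]
\end{definition}

Traps exist, since we may take $\nu=\delta_c$ and $x=e(c)$. Assumptions~\ref{as:cont} and~\ref{as:kernel} are in force from here on. Our main result is proved in Appendix~\ref{appx:main}.

\begin{theorem}[Exact asymptotic gap]\label{thm:main}
(a) For every $\epsilon>0$ there is a $k_0$ with the following property. For every $k\ge k_0$, kernel $\kappa$ and $\lambda\in(0,1]$, there is a constant $C$ such that
\begin{equation}\label{eq:main}
\frac1T\sum_{j=i+1}^{i+T}G_j\le\Gamma+\epsilon+C\sqrt{\frac1H+V+(1-\alpha)}
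\end{equation}
for all $H,V,M,n$, every rule for choosing $V$-slow scenarios, all $i\ge0$ and all $T\ge1/(1-\alpha)$.

(b) Let $(x,\theta,\nu)$ be a trap. In every episode set $x_1=x$, and draw independently a fixed context from $\nu$ and $s_1$ from the state marginal of $\theta$. Then for all $k,\kappa,\lambda,H$, rational $\alpha\in[0,1)$ and $j\ge1$,
\[
\lim_{M\to\infty}G_j=\nu(J)-\theta(r).
\]
Hence, in every cMDP, $\Gamma$ is the smallest number for which (a) holds.
\end{theorem}

\emph{Proof Sketch.} On a trajectory generated by $f$, the loss of $f$ at one step is at least the loss of ``keep the estimate'' at the next, up to drift. So $f$ beats this trivial rule by at most $O(1/H+V)$ on its own data. We track the amount by which the fitted estimator beats the trivial rule on the buffer. New data add little to this potential, and random deletion multiplies it by $\alpha$ in expectation, so it stays small. Hence $f_j$ is small, and $e(c_t)-x_t$ is almost uncorrelated with every fixed function of $z_t$. A duality argument produces one such function whose correlation with the error bounds the excess of the gap over $\Gamma$. For (b), the data in a trap are independent of the context, and the regression has no reason to move the estimate. \hfill$\blacksquare$

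The theorem does not claim that the estimates converge to the labels, or that the sequence $f_j$ converges. The constant $C$ does not depend on the horizon. With $n=1$, the contribution of $1-\alpha$ to \eqref{eq:main} falls below $\epsilon$ using $O(C^2/\epsilon^2)$ episodes. Since the scenario rule is arbitrary, we also obtain a worst-case guarantee for a single estimator.

\begin{corollary}[Robustness gap]\label{cor:robust}
Let $\Omega$ be a set of $V$-slow scenarios. Suppose each scenario in round $j$ maximizes $\gap(f_{j-1},\cdot)$ over $\Omega$ up to $\epsilon$. Then, in the setting of Theorem~\ref{thm:main}(a),
\[
\E\min_{i\le j<i+T}\,\sup_{\omega\in\Omega}\gap(f_j,\omega)
\]
is at most $\epsilon$ plus the right side of \eqref{eq:main}.
\end{corollary}

This follows because $G_j\ge\E\sup_\omega\gap(f_{j-1},\omega)-\epsilon$. For a finite set of training contexts, the maximizer can be estimated by rollouts in the simulator.

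\emph{Application to Affine Dynamics.} In general $k_0$ and $C$ come from compactness. They are explicit when the context enters the dynamics affinely.

\begin{corollary}\label{cor:affine}
Let $e(c)=c$, let $\calS$ be a subset of a Euclidean space, and suppose the mean of $p(\cdot|s,a,c)$ is $m(s,a)+\Psi(s,a)c$. Take $k=1$, and suppose $\F$ contains
\[
u(x,s,a,s')=\Psi(s,a)^\top\big(s'-m(s,a)-\Psi(s,a)x\big).
\]
For $V$-slow scenarios, the average of $\E\norm{\Psi(s_t,a_t)(c_t-x_t)}^2$ over all steps of any $T\ge1/(1-\alpha)$ consecutive rounds is at most
\[
5\norm u\sqrt{\frac{D^2}H+2DV+\frac{16D^2(1-\alpha)}{\lambda^2}}.
\]
\end{corollary}

Consider a plant with matched uncertainty, $s'=m(s)+B(s)(a+Y(s)c)+\text{noise}$, and the policy $a=a_0(s)-Y(s)x$. Its closed loop is that of the informed policy plus the disturbance $B(s)Y(s)(c-x)$. Corollary~\ref{cor:affine} bounds the mean square of exactly this disturbance. No excitation is needed, and the regression is not given $m$, $B$, $Y$ or $V$.

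\subsection{Examples, and the role of deletion}\label{sec:examples}

Let $\C=\{-1,1\}$, $e(c)=c$, $X=\calS=[-1,1]$ and $\A=[0,1]$. Let $s'=ca$, $r(s,a)=s$ and $J(c)=\max(c,0)$. The two contexts share a steady state exactly when $a=0$. Both of the following universal policies are optimal when given the true context.
\begin{itemize}
\item For $a=\max(x,0)$, every $x\le0$ gives a trap of value $(1+x)/2$. Thus $\Gamma=1/2$.
\item For $a=(1+x)/2$, the only traps are the two point masses. Thus $\Gamma=0$.
\end{itemize}
So the gap depends on how $K$ acts at contexts that never occur. Under the second policy, the wrong estimate $x=-1$ is never refuted by its own data, which is the classical failure in \cite{borkar}. It does not form a trap with $c=1$, because no distribution that gives mass to $c=1$ has mean $-1$. The trained estimator learns to move away from it.

A gap can also come from the parametrization alone. Let $\C=\{(1,4),(4,1)\}$, $e(c)=c$, $s'=a+c^{(1)}c^{(2)}$, $r=-|s|$, $J=0$ and $a=-x^{(1)}x^{(2)}$. The two contexts have identical dynamics, but their mean does not share them, and $\Gamma=9/4$.

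Deletion is what makes \eqref{eq:main} hold on every block of rounds. The proof also shows that it erases bad data geometrically: with an arbitrary buffer $B_0$, the bound holds with $\alpha^i$ added under the square root.

\begin{proposition}[Deletion is needed]\label{prop:keep}
Take the example above with $a=(1+x)/2$, so that $\Gamma=0$. Run Algorithm~\ref{alg} without deletion, using any ridge weights bounded away from zero. For all $k,\kappa,H,M,n,T$ and $\epsilon>0$, there are a schedule of fixed contexts and $T$ consecutive rounds on which $G_j\ge1-\epsilon$.
\end{proposition}

\subsection{Other architectures}\label{sec:any}

The constant $\Gamma$ is not tied to kernels. Draw a $V$-slow scenario from any distribution, and let any causal estimator, such as a recurrent network, produce estimates $x_t\in X$. Put $x_0=x_1$. We write $\Eb$ for expectation with $t$ also averaged over $\{1,\dots,H\}$, and we set
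\[
L=\Eb\norm{x_{t+1}-e(c_t)}^2,\qquad G=\Eb[J(c_t)-r(s_t,a_t)].
\]

\begin{theorem}[Self-consistent estimators]\label{thm:any}
For every $\epsilon>0$ there are $k$ and $C$ such that the following hold for all $\xi\ge0$.

(a) Suppose $L\le\Eb\norm{\psi(x_{t-1},z_t)-e(c_t)}^2+\xi$ for every continuous $\psi$. Then
\[
G\le\Gamma+\epsilon+C\sqrt{\xi+V+1/H}.
\]

(b) Suppose $p$ is continuous in total variation and $V=0$. Then there is an $N_0$ with the following property. Let $N\ge N_0$ and $x_t=\phi(o_t)$, where $o_t=(w_{t-N},\dots,w_{t-1})$. If $L\le\Eb\norm{\phi'(o_{t+1})-e(c_t)}^2+\xi$ for every measurable $\phi'$, then
\[
G\le\Gamma+2\epsilon+C\sqrt{\xi+N/H}.
\]
\end{theorem}

Part (a) asks that the estimator cannot be improved much on its own data by an extra head that reads its last two outputs and a short window. The exact posterior mean satisfies this with $\xi=0$. Part (b) is the feedforward architecture of \cite{yu,source}, with no extra input. The constant $\Gamma$ is sharp in both parts, since in a trap the constant estimator has $\xi=0$.

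\subsection{Removing the traps}

The trap value depends on the labels and on how the policy uses the estimate. Both are design choices.

\begin{theorem}[Universality]\label{thm:repair}
Suppose the expected average reward of $K(e(c'))$ over its first $h$ steps in context $c$ converges as $h\to\infty$ to a number $J(c,c')$, uniformly in $c$, $c'$ and the initial state. Let $J(c)=J(c,c)$. For every $\epsilon>0$ there are a new label map and a new universal policy with $\Gamma\le2\epsilon$. The new policy only switches among finitely many of the policies $K(e(c'))$.
\end{theorem}

The new label is a soft one-hot encoding of the context, so the estimate is a probability vector. The new policy occasionally samples an index from this vector and follows the corresponding policy. By Corollary~\ref{cor:robust}, Algorithm~\ref{alg} then produces an estimator whose expected robustness gap is at most $5\epsilon$, once $k$ is large and $1/H$, $V$ and $1-\alpha$ are small. This holds over all $V$-slow paths of contexts.

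\section{Conclusion}

We determined the worst-case long-run gap of a universal policy paired with a context estimator trained by regression and random deletion. It equals the largest value of a trap, and in uniformly ergodic systems it can be made arbitrarily small. Several questions remain. Theorem~\ref{thm:any} does not show that gradient training of a network reaches its hypothesis. The bound \eqref{eq:main} is useful for $\alpha$ near one, and it does not predict the size of the gains measured in \cite{source}. The lower bound uses a large buffer and starts in the steady state of the trap, so a particular training setup may do better than $\Gamma$.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}\label{appx:main}

The first two lemmas concern training and the next two concern control. Throughout, $y_t=e(c_t)-x_t$, so that $\norm{y_t}\le D$, and
\[
\gamma=\frac{D^2}H+2DV,\qquad \sigma^2=\gamma+\frac{16D^2(1-\alpha)}{\lambda^2}.
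\]

\begin{lemma}[Telescoping]\label{lem:tele}
For every $V$-slow path and all $x_1,\dots,x_{H+1}\in X$,
\begin{equation}\label{eq:tele}
\frac1H\sum_{t=1}^H\big(\norm{x_t-e(c_t)}^2-\norm{x_{t+1}-e(c_t)}^2\big)\le\gamma .
\end{equation}
In particular, if $\tau$ was generated with $f$ in a $V$-slow scenario, then $\ell(0;\tau)-\ell(f;\tau)\le\gamma$.
\end{lemma}
\begin{proof}
The sum is at most
\[
\norm{x_1-e(c_1)}^2+\sum_{t<H}\big(\norm{x_{t+1}-e(c_{t+1})}^2-\norm{x_{t+1}-e(c_t)}^2\big).
\]
The first term is at most $D^2$, and each summand is at most $2D\norm{e(c_{t+1})-e(c_t)}$. This proves \eqref{eq:tele}. Projection onto $X$ does not increase the distance to $e(c_t)\in X$. So $\norm{x_{t+1}-e(c_t)}\le\norm{x_t+f(z_t)-e(c_t)}$, which gives the second claim.
\end{proof}

Let $\Eb_j$ denote expectation averaged over the steps and episodes of round $j$.

\begin{lemma}[Effect of training]\label{lem:train}
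Run Algorithm~\ref{alg} with $V$-slow scenarios. For all $i\ge0$ we have $\E\norm{f_i}\le\sigma/\sqrt\lambda$. For all $u\in\F$ and $T\ge1/(1-\alpha)$,
\begin{equation}\label{eq:calib}
\frac1T\sum_{j=i+1}^{i+T}\Eb_j\ip{y_t}{u(z_t)}\le5\sigma\norm u .
\end{equation}
\end{lemma}
\begin{proof}
For a trajectory $\tau$, define $b_\tau\in\F$ and a self-adjoint operator $\Sigma_\tau$ by
\begin{align*}
\ip f{b_\tau}&=\frac1H\sum_t\ip{y_t}{f(z_t)},\\
\ip f{\Sigma_\tau f}&=\frac1H\sum_t\norm{f(z_t)}^2 .
\end{align*}
Then $\norm{b_\tau}\le D$ and $0\preceq\Sigma_\tau\preceq I$. Put $b_i=\sum_{\tau\in B_i}b_\tau$ and $Q_i=\lambda MI+\sum_{\tau\in B_i}\Sigma_\tau$, so that $\lambda MI\preceq Q_i\preceq2MI$. The estimator $f_i$ maximizes
\begin{align*}
\Phi_i(f)&=\sum_{\tau\in B_i}\big(\ell(0;\tau)-\ell(f;\tau)\big)-\lambda M\norm f^2\\
&=2\ip f{b_i}-\ip f{Q_if}.
\end{align*}
Hence $Q_if_i=b_i$. The potential $U_i=\Phi_i(f_i)$ equals both $\ip{f_i}{Q_if_i}$ and $\ip{b_i}{Q_i^{-1}b_i}$, and it is at most $\sum_{\tau\in B_i}\ell(0;\tau)$. Therefore
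\begin{equation}\label{eq:U}
\max\Big\{\lambda M\norm{f_i}^2,\ \frac{\norm{b_i}^2}{2M}\Big\}\le U_i\le MD^2 .
\end{equation}

Completing the square gives
\[
U_{i+1}=\Phi_{i+1}(f_i)+\ip q{Q_{i+1}^{-1}q},\quad q=b_{i+1}-Q_{i+1}f_i .
\]
Since $b_i-Q_if_i=0$, the vector $q$ is a signed sum of the terms $b_\tau-\Sigma_\tau f_i$ over the $2n$ added or deleted trajectories. By \eqref{eq:U}, each term has norm at most $D+D/\sqrt\lambda\le2D/\sqrt\lambda$. Thus
\[
\ip q{Q_{i+1}^{-1}q}\le\frac{16n^2D^2}{\lambda^2M}.
\]

Now condition on the history up to the fitting of $f_i$. Each trajectory of $B_i$ survives with probability $\alpha$. Each new trajectory is generated with $f_i$, so Lemma~\ref{lem:tele} applies to it. The conditional expectation of $\Phi_{i+1}(f_i)$ is therefore at most
\[
\alpha\big(U_i+\lambda M\norm{f_i}^2\big)+n\gamma-\lambda M\norm{f_i}^2\le\alpha U_i+n\gamma .
\]
Together these give
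\[
\E U_{i+1}\le\alpha\,\E U_i+(1-\alpha)M\sigma^2 ,
\]
and so $\E U_i\le\alpha^i\,\E U_0+M\sigma^2$. Privileged episodes have $y_t=0$, so $U_0=0$. By \eqref{eq:U} and Jensen's inequality, $\E\norm{f_i}\le\sigma/\sqrt\lambda$ and $\norm{\E b_i}\le\sqrt2M\sigma$.

Let $\beta_j$ be the expected average of $b_\tau$ over the new trajectories of round $j$. Then $\Eb_j\ip{y_t}{u(z_t)}=\ip u{\beta_j}$. Uniform deletion gives $\E b_j=\alpha\E b_{j-1}+n\beta_j$, that is,
\[
\beta_j=\frac{\E b_j-\E b_{j-1}}n+\frac{\E b_{j-1}}M .
\]
The first term telescopes. Since $nT\ge M$,
\[
\Big\lVert\frac1T\sum_{j=i+1}^{i+T}\beta_j\Big\rVert\le\frac{2\sqrt2M\sigma}{nT}+\sqrt2\sigma\le5\sigma ,
\]
which proves \eqref{eq:calib}.
\end{proof}

For a continuous function $F$ on $\W$, define
\[
P_{c,x}F(s)=\iint F(s,a,s')\,p(ds'|s,a,c)\,K(da|s,x).
\]
By Assumption~\ref{as:cont}, this is jointly continuous in $(c,x,s)$. Let
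\[
R_F(c,x,\theta)=\int\big(F(s,a,s')-P_{c,x}F(s')\big)\,d\theta .
\]
The function $R_F$ is continuous on the compact space $\C\times X\times\Prob(\W)$. A measure $\theta$ is a steady state of $(c,x)$ exactly when $R_F(c,x,\theta)=0$ for every $F$. The set $Z$ of such triples is therefore compact.

\begin{lemma}[Dual form of $\Gamma$]\label{lem:dual}
For every $\eta>0$ there are a continuous map $v:X\times\Prob(\W)\to\R^d$ and continuous functions $F_1,\dots,F_m$ on $\W$ such that, for all $(c,x,\theta)$,
\begin{multline}\label{eq:dual}
J(c)-\theta(r)\le\Gamma+\eta+\ip{e(c)-x}{v(x,\theta)}\\
+\sum_{b=1}^m|R_{F_b}(c,x,\theta)| .
\end{multline}
\end{lemma}
\begin{proof}
For $v\in\R^d$ put
\[
g_v(c,x,\theta)=J(c)-\theta(r)-\ip{e(c)-x}v .
\]
Fix $(x,\theta)$ and consider the compact fiber $\C_{x,\theta}=\{c:(c,x,\theta)\in Z\}$. If it is nonempty, Sion's minimax theorem \cite{sion}, applied to a continuous biaffine function with one compact convex domain, gives
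\[
\inf_{v\in\R^d}\max_{c\in\C_{x,\theta}}g_v=\sup_{\nu\in\Prob(\C_{x,\theta})}\inf_{v\in\R^d}\int g_v\,d\nu .
\]
The inner infimum on the right is $-\infty$ unless $\nu(e)=x$. In that case $(x,\theta,\nu)$ is a trap and the infimum is its value. So the right side is at most $\Gamma$.

Let $O_v$ be the set of pairs $(x,\theta)$ such that $g_v<\Gamma+\eta$ on the whole fiber. An empty fiber satisfies this for every $v$. We have just shown that the sets $O_v$ cover $X\times\Prob(\W)$. Each is open, because its complement is the projection of the compact set $Z\cap\{g_v\ge\Gamma+\eta\}$. Choose a finite subcover $(O_{v_l})$ and a subordinate continuous partition of unity $(\chi_l)$, and set $v(x,\theta)=\sum_l\chi_l(x,\theta)v_l$. Since $g_v$ is affine in $v$, the continuous function $g(c,x,\theta)=g_{v(x,\theta)}(c,x,\theta)$ is below $\Gamma+\eta$ on $Z$.

The set $\{g\ge\Gamma+\eta\}$ is compact and disjoint from $Z$, so at each of its points some $R_F$ is nonzero. Hence there are finitely many $F_b$ for which $\sum_b|R_{F_b}|$ has a positive minimum on this set. Since $g$ is bounded, multiplying the $F_b$ by a large constant gives \eqref{eq:dual}.
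\end{proof}

\begin{lemma}[From correlation to reward]\label{lem:gap}
For every $\eta>0$ there are $k_0$, a constant $C_0$, and a continuous $\R^d$-valued function $u$ of the current estimate and the last $k_0$ transitions with the following property. For every $V$-slow scenario and every causal $X$-valued estimator,
\begin{multline*}
\Eb[J(c_t)-r(s_t,a_t)]\le\Gamma+3\eta+\Eb\ip{y_t}{u(z_t)}\\
+C_0\Big(\frac1H\sum_{t<H}\E\norm{x_{t+1}-x_t}+V+\frac1H\Big).
\end{multline*}
\end{lemma}
\begin{proof}
Take $v$ and the $F_b$ from Lemma~\ref{lem:dual}. Choose $k=k_0$ with $3k^{-1/2}\sum_b\norm{F_b}_\infty\le\eta$. By uniform continuity and boundedness, there is a constant $L_0$ such that, for all $c,c',x,x'$,
\begin{multline}\label{eq:modulus}
\sum_b\norm{P_{c,x}F_b-P_{c',x'}F_b}_\infty\\
\le\eta+L_0\big(\norm{c-c'}+\norm{x-x'}\big).
\end{multline}
Let $\theta_t$ be the empirical measure of $w_{t-k+1},\dots,w_t$, and put $u(z_t)=v(x_t,\theta_t)$. This function is continuous. Apply \eqref{eq:dual} at $(c_t,x_t,\theta_t)$ and average over $t$. The averages of $\theta_t(r)$ and of $r(s_t,a_t)$ differ by at most $2k\norm r_\infty/H$. It remains to bound the terms $R_{F_b}$.

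Those with $t<k$ contribute $O(k/H)$. For $t\ge k$, with sums over $t-k<l\le t$,
\begin{align*}
kR_F(c_t,x_t,\theta_t)={}&\sum_l\big(F(w_l)-P_{c_l,x_l}F(s_l)\big)\\
&+\sum_l\big(P_{c_l,x_l}F(s_l)-P_{c_t,x_t}F(s_l)\big)\\
&+P_{c_t,x_t}F(s_{t-k+1})-P_{c_t,x_t}F(s_{t+1}).
\end{align*}
The first line is a sum of martingale differences with variances at most $\norm F_\infty^2$. Its expected absolute value is at most $\sqrt k\norm F_\infty$. The last line is at most $2\norm F_\infty$ in absolute value. We bound the middle line by \eqref{eq:modulus} and the triangle inequality. This gives
\begin{multline*}
\sum_b\E|R_{F_b}(c_t,x_t,\theta_t)|\le2\eta\\
+L_0\sum_{l=t-k+1}^{t-1}\E\big(\norm{c_{l+1}-c_l}+\norm{x_{l+1}-x_l}\big).
\end{multline*}
Each increment appears for at most $k$ values of $t$. Averaging over $t$ completes the proof.
\end{proof}

We can now prove the main theorem.

\emph{Part (a).} Apply Lemma~\ref{lem:gap} with $\eta=\epsilon/4$. For $k\ge k_0$, Assumption~\ref{as:kernel} provides $\tilde u\in\F$ with $\norm{\tilde u-u}_\infty\le\eta/D$. Replacing $u$ by $\tilde u$ changes $\ip{y_t}{u(z_t)}$ by at most $\eta$. In round $j$ we have $\norm{x_{t+1}-x_t}\le\norm{f_{j-1}}$. Use Lemma~\ref{lem:gap} in each episode, conditionally on its scenario and estimator, and average. By Lemma~\ref{lem:train},
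\[
\frac1T\sum_{j=i+1}^{i+T}G_j\le\Gamma+\epsilon+5\sigma\norm{\tilde u}+C_0\Big(\frac\sigma{\sqrt\lambda}+V+\frac1H\Big).
\]
We may assume $V\le D+\operatorname{diam}\C$, since every scenario is that slow. Then $\sigma$, $V$ and $1/H$ are each at most a constant times $\sqrt{1/H+V+1-\alpha}$. This proves \eqref{eq:main}.

\emph{Part (b).} Let $\beta(f)$ be the mean of $b_\tau$, and $G(f)$ the mean gap, for an episode run with $f$ under the stated scenario distribution. If $f=0$, then $x_t=x$ throughout. For $\nu$-almost every $c$, the transitions then form the stationary Markov chain with marginal $\theta$. The law of this chain is determined by $\theta$, so $z_t$ is independent of $c$. Since $e(c)-x$ has mean zero,
\[
\beta(0)=0,\qquad G(0)=\nu(J)-\theta(r).
\]

Both maps are continuous at $f=0$. Indeed, $\norm{x_t-x}\le H\norm f$. By Assumption~\ref{as:cont} and induction on $t$, the joint law of the context and the trajectory converges weakly as $\norm f\to0$. Now $G(f)$ is the integral of a continuous function under this law. Also $\norm{\beta(f)}^2=\E\ip{b_\tau}{b_{\tau'}}$ is the integral of a continuous function under two independent copies of it.

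We show by induction that $b_i/M\to0$ in probability as $M\to\infty$. We have $b_0=0$. If the claim holds for $i$, then $\norm{f_i}\le\norm{b_i}/(\lambda M)\to0$, and so $\beta(f_i)\to0$, both in probability. Given the past, $b_{i+1}$ has mean $\alpha b_i+n\beta(f_i)$. Its variance is at most $2nD^2$, because the sum over the $n$ new trajectories and the independent sum over the $n$ deleted ones each have variance at most $nD^2$. Hence $b_{i+1}/M\to0$ in probability. Bounded convergence now gives $G_j=\E G(f_{j-1})\to G(0)$. \hfill$\blacksquare$

\subsection{Proofs of Corollary~\ref{cor:affine} and Proposition~\ref{prop:keep}}

For Corollary~\ref{cor:affine}, condition on the history up to and including $a_t$. The conditional mean of $u(z_t)$ is $\Psi^\top\Psi y_t$, where $\Psi=\Psi(s_t,a_t)$. So $\E\ip{y_t}{u(z_t)}=\E\norm{\Psi y_t}^2$, and \eqref{eq:calib} is the claim. \hfill$\blacksquare$

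For Proposition~\ref{prop:keep}, let every ridge weight be at least $\Lambda>0$. Start every non-privileged episode from $x_1=-1$ and $s_1=0$. Use $c=-1$ for $i$ rounds and then $c=1$ for $T$ rounds. During the first $i$ rounds all errors $y_t$ vanish, so $f_0=\dots=f_i=0$. These $ni$ trajectories all have the same inputs $z_1^0,\dots,z_H^0$. Put $\norm f_0^2=\frac1H\sum_tf(z_t^0)^2$.

We claim that $\norm{f_{i+l}}\to0$ as $i\to\infty$, for each $0\le l<T$. Suppose this holds for all smaller $l$. The actions and states in rounds $i+1,\dots,i+l$ then tend to zero, so their inputs $z_t$ tend to $z_t^0$. As the kernel is continuous, $|f(z_t)-f(z_t^0)|\le\delta_i\norm f$ for all $f$, with $\delta_i\to0$. The objective at $f=f_{i+l}$ is no larger than at $0$. Since $|y_t|\le2$, this implies
\[
\Lambda\norm f^2+ni\norm f_0^2\le4nT\big(\norm f_0+\delta_i\norm f\big).
\]
Hence $\Lambda\norm f^2\le4nT^2/i+4nT\delta_i\norm f$, which proves the claim. The rewards in the last $T$ rounds therefore tend to $0$, while $J(1)=1$. \hfill$\blacksquare$

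\subsection{Proof of Theorem~\ref{thm:any}}

\emph{Part (a).} Take $k=k_0$ from Lemma~\ref{lem:gap} with $\eta=\epsilon/3$, and put $\zeta^2=\gamma+\xi$. For continuous $u=u(x_{t-1},z_t)$, use the hypothesis with $\psi=x_t+u$. By \eqref{eq:tele},
\[
2\Eb\ip{y_t}u-\Eb\norm u^2\le\Eb\norm{y_t}^2-L+\xi\le\zeta^2 .
\]
Optimizing over scalar multiples of $u$ gives
\begin{equation}\label{eq:cs}
|\Eb\ip{y_t}u|\le\zeta\,(\Eb\norm u^2)^{1/2}.
\end{equation}
Now take $u=x_{t-1}-x_t$ and $q^2=\Eb\norm u^2$. We have
\[
\norm{x_{t-1}-e(c_t)}^2-\norm{x_t-e(c_t)}^2=\norm u^2-2\ip{y_t}u .
\]
Applying \eqref{eq:tele} to $x_0,\dots,x_H$ and using \eqref{eq:cs} gives $q^2\le\zeta^2+2\zeta q$. So $q\le3\zeta$, which bounds the movement term in Lemma~\ref{lem:gap}. Inequality \eqref{eq:cs}, applied to the bounded function $u$ of that lemma, bounds the correlation term. This proves (a).

\emph{Part (b).} We may assume $H>N+2$ and $N\ge k$. We first estimate the dynamics from the window. Fix $\delta>0$. By continuity in total variation, we can split $\calS\times\A$ into finitely many Borel cells, on each of which $p(\cdot|s,a,c)$ varies by at most $\delta$ for every $c$. The set of all transition laws has a finite $\delta$-net. For each pair of net points, fix an event that attains their total variation distance.

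Given $o_t$ and a cell, consider the visits to that cell in the window. Let $\hat p_t$ be the net point that minimizes the largest discrepancy, over the fixed events, from the empirical law of their successor states. This is the minimum distance estimate of \cite{devroye}. For an unvisited cell, take any net point.

Let $t>N$. For each cell and event, the number of visits followed by the event, minus the sum of its conditional probabilities, is a sum of $N$ martingale differences. Let $Y_t$ be the sum of the absolute values of these finitely many sums, so that $\E Y_t=O(\sqrt N)$. Here and in the next two paragraphs the implied constants depend only on $\delta$ and the cMDP.

Suppose a cell has at least $N^{3/4}$ visits. Some net point $p^*$ is within $2\delta$ of all the true laws on the cell, so its discrepancy is at most $2\delta+Y_tN^{-3/4}$. The distance from $\hat p_t$ to $p^*$ is at most twice this. Hence $\hat p_t$ is within $6\delta+2Y_tN^{-3/4}$ of the true law throughout the cell.

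Among any $N$ consecutive values of $t$, at most $N^{3/4}+2$ have $(s_t,a_t)$ in a given cell that has fewer than $N^{3/4}$ visits in $o_t$. The same holds for $(s_{t+1},a_{t+1})$. Let $\eta_t$ be the expected total variation error of $\hat p_t$ at $(s_t,a_t)$ plus that at $(s_{t+1},a_{t+1})$. We have shown that
\[
\bar\eta:=\frac1H\sum_{N<t<H}\eta_t\le12\delta+O(N^{-1/4}).
\]

Now let $\psi$ be as in (a). Projecting it onto $X$ only lowers its loss, so assume it is $X$-valued. The prediction $\psi(x_t,z_{t+1})$ is a fixed function of $(o_t,w_t,w_{t+1})$. Simulate these two transitions from $o_t$ using $\phi$, $K$ and $\hat p_t$. Let $\phi'(o_t)$ be the mean of the resulting prediction over the simulation. The simulated and true transitions can be coupled to agree except with probability $\eta_t$. By Jensen's inequality,
\[
\E\norm{\phi'(o_t)-e(c)}^2\le\E\norm{\psi(x_t,z_{t+1})-e(c)}^2+D^2\eta_t .
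\]
Sum over $N<t<H$ and bound each remaining term by $D^2$. Together with the hypothesis on $\phi'$, this shows that the hypothesis of (a) holds with $\xi+D^2\bar\eta+D^2(N+2)/H$ in place of $\xi$. Choose $\delta$ small and then $N_0$ large, so that $\bar\eta$ contributes at most $\epsilon$ to the bound in (a). Enlarging $C$ proves (b). \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:repair}}

The function $J(c,c')$ is a uniform limit of continuous functions, so it is continuous. The open sets $\{c:J(c,c')>J(c)-\epsilon\}$, for $c'\in\C$, cover $\C$. Choose a finite subcover, indexed by $c^1,\dots,c^m$, and a subordinate continuous partition of unity $e'_1,\dots,e'_m$. The new label is $e'(c)$, and $X$ is the probability simplex in $\R^m$.

Append an index $l\in\{1,\dots,m\}$ to the state. At each step, with probability $\rho$, the new policy redraws $l$ from the current estimate $x$. It then acts according to $K(e(c^l))$. The index in use is recorded in the action and copied to the next state. This augmented system satisfies Assumption~\ref{as:cont}. Uniform convergence of averages implies uniform convergence of discounted averages. So we can choose $\rho>0$ such that, from every initial state, the normalized $(1-\rho)$-discounted reward of $K(e(c^l))$ in any context $c$ is within $\epsilon$ of $J(c,c^l)$.

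Let $\theta$ be a steady state of $(c,x)$ in the augmented system. Let $\mu$ be its law of the original state, and let $\mu_l$ be the part of $\mu$ on which the index in use is $l$. Let $P_l$ be the state transition kernel of $K(e(c^l))$ in context $c$. Stationarity gives $\mu_l=\rho x_l\mu+(1-\rho)\mu_lP_l$, and hence
\[
\mu_l=x_l\,\rho\sum_{h\ge0}(1-\rho)^h\mu P_l^h .
\]
For $x_l>0$, let $\bar r_l$ be the mean reward under $\theta$ given that index $l$ is in use. The last display shows that $\bar r_l\ge J(c,c^l)-\epsilon$.

Now let $(x,\theta,\nu)$ be a trap. The numbers $\bar r_l$ depend only on $\theta$, so this inequality holds for $\nu$-almost every $c$. Also $x_l=\int e'_l\,d\nu$, and $e'_l$ vanishes $\nu$-almost everywhere when $x_l=0$. Therefore
\begin{align*}
\theta(r)=\sum_{l:x_l>0}x_l\bar r_l&\ge\int\sum_le'_l(c)J(c,c^l)\,\nu(dc)-\epsilon\\
&\ge\nu(J)-2\epsilon .
\end{align*}
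Every trap thus has value at most $2\epsilon$. \hfill$\blacksquare$

\end{document}
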